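\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\RE}{\overline{\mathbb R}}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathbb K}
\newcommand{\SM}{\mathcal{SM}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The SCDT for arbitrary groups]{A Signed Cumulative Distribution Transform for Arbitrary Groups of Deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Signed Cumulative Distribution Transform represents signed measures on $\RE$ bijectively and commutes with increasing deformations. We extend it to any Polish space and any group of Borel deformations. The extension is a bijection with the same push-forward inverse. It commutes with the group and is continuous in total variation at every signal that has no approximate symmetry. No transform with this inverse has both properties at any other signal. We apply the criterion to ordered spaces, periodic signals, affine maps and incompressible deformations. For the full affine group of $\R^d$ we also give a version that is a homeomorphism for the Wasserstein metric. Convexity and linear separability of signal classes follow.
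\end{abstract}
\maketitle

\section{Introduction}

A signal transform is useful when it turns a complicated operation into a simple one and loses no information. For transport transforms, that operation is a deformation of the independent variable. The basic example is the Cumulative Distribution Transform (CDT) \cite{Park}. Given a reference probability $\mu_0$ on $\RE$ without atoms, it sends a probability $p$ to
\[
 p^\star=F_p^\dagger\circ F_{\mu_0},\qquad F_p(x)=p([-\infty,x]),\quad F^\dagger(t)=\inf\{x:F(x)>t\}.
\]
This is the only non-decreasing map that pushes $\mu_0$ to $p$.

Aldroubi, D\'iaz Mart\'in, Medri, Rohde and Thareja \cite{SCDT} applied this formula to the two Jordan parts of a signed measure. Their main theorem \cite[Theorem 2.7]{SCDT} states that the resulting Signed Cumulative Distribution Transform (SCDT) is a bijection onto a set of quadruples, with inverse
\begin{equation}\label{inverse}
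 (f^+,r^+,f^-,r^-)\longmapsto r^+f^+_\#\mu_0-r^-f^-_\#\mu_0 .
\end{equation}
The value of this bijection lies in its \emph{composition property}: pushing the signal forward by an increasing bijection $g$ replaces $f^\pm$ by $g\circ f^\pm$. A convex family of deformations therefore generates a convex class in transform space.

The construction depends on the order of the line. Rotations of an image and warps of a periodic signal preserve no linear order. This paper determines, for every domain and every group of deformations, the signals at which such a bijection can be continuous and have the composition property.

\subsection{Related work}
On the line, later work has studied the geometry of the SCDT \cite{LRR}, additive noise \cite{AKS} and discretization \cite{ARS}. There are also Radon \cite{Gong} and circular \cite{LCOT} variants.

In $\R^d$ the standard transform is linear optimal transport (LOT) \cite{Wang}. It commutes with translations and isotropic scalings \cite{MC,ALR}, and for $d\ge2$ no other deformation commutes with it on all signals \cite{ALR}. Some shears are allowed when the reference is adapted to the template, but non-trivial rotations never are \cite{Khurana}. The Knothe--Rosenblatt rearrangement is a bijection \cite{BPP} that commutes with increasing triangular maps and is continuous in total variation \cite{BKM,BPP}. The normalized Radon transforms of \cite{BBB} are invariant under affine maps, and so are not invertible.

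When no group is present, Blackwell and Dubins \cite{BD} represent all probabilities on a Polish space by maps that depend continuously on the measure, even for weak convergence. The usual way to add a group is to register each signal to a standard position first, for instance by its moments. Dym, Lawrence and Siegel \cite{DLS} showed that continuous registration is often impossible, and replaced it by weighted averages of registrations. We borrow the idea of weighting. Transport maps cannot simply be averaged, however, since averaging changes their push-forwards. We also use a randomly shifted dyadic grid, a device familiar from geometric algorithms \cite{Arora}.

\subsection{Contributions}
Theorem \ref{main} extends the bijection of \cite{SCDT} to an arbitrary Polish space and an arbitrary group $G$. The group need not preserve an order or be convex, and it needs no topology. The transform is continuous and commutes with $G$ on an explicit set of signals, which we call \emph{rigid}, and this set cannot be enlarged.

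If $G$ preserves a Borel linear order, every signal is rigid. This case includes the groups handled by the SCDT, LOT and the Knothe--Rosenblatt map. The theorem also covers all affine maps acting on images without affine symmetry, all orientation-preserving warps of periodic signals whose sign pattern does not repeat, and all incompressible deformations of generic integrable signals.

\subsection{Outline}
Section \ref{sec:transform} defines the transform and Section \ref{sec:props} gives its properties. Section \ref{sec:summary} summarizes. The proofs are in Section \ref{sec:proofs}, and two measure-theoretic lemmas are in the Appendix.

\section{Cumulative Distribution Transforms for Measures}\label{sec:transform}

Let $X$ be a non-empty Polish space and $G$ a group of Borel bijections of $X$. A \emph{signal} is an element of $\SM(X)$, the space of finite signed Borel measures with the total variation norm $\|\nu\|=|\nu|(X)$. We abbreviate $g_\#\nu$ to $g\nu$. This action is isometric and commutes with the Jordan decomposition $\nu=\nu^+-\nu^-$. The maps $\nu\mapsto\nu^\pm$ and $\nu\mapsto|\nu|$ are $1$-Lipschitz. We put $p_\nu^\pm=\nu^\pm/\|\nu^\pm\|$. Statements involving $\pm$ refer to the signs for which $\nu^\pm\neq0$.

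The reference $\mu_0$ is any non-trivial finite positive Borel measure without atoms on a Polish space $\Omega_0$. We normalize it to have mass one and identify maps that agree $\mu_0$-a.e. Lebesgue measure on $(0,1)$ is denoted by $\lambda$.

\subsection{Transport transforms and rigid signals}

\begin{definition}
A \emph{transport transform} on a $G$-invariant set of signals is a map
\begin{equation}\label{quad}
 \T(\nu)=(f^+_\nu,\|\nu^+\|,f^-_\nu,\|\nu^-\|),
\end{equation}
where $f_\nu^\pm:\Omega_0\to X$ pushes $\mu_0$ to $p_\nu^\pm$. A vanishing Jordan part is recorded by the symbol $(0,0)$.

The transform has the \emph{composition property at $\nu$} if $f^\pm_{g\nu}=g\circ f_\nu^\pm$ for all $g\in G$. It is \emph{continuous at $\nu$} if $\|\nu_n-\nu\|\to0$ implies $f^\pm_{\nu_n}\to f^\pm_\nu$ in $\mu_0$-measure.
\end{definition}

For signals without symmetries, the composition property alone could be arranged by choosing one signal from each orbit. Such a transform could be destroyed by arbitrarily small noise, which is why we require continuity as well.

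\begin{definition}
A signal $\nu$ is \emph{rigid} if, for every sequence $g_n\in G$,
\[
 \|g_n\nu-\nu\|\to0\quad\Longrightarrow\quad g_n\to\id\ \text{ in $|\nu|$-measure}.
\]
\end{definition}

The rigid signals form a $G$-invariant $G_\delta$ set (Lemma \ref{defect}).

\subsection{Cumulations relative to a group}
The next definition lists the properties of the cumulative distribution function that the construction needs. It allows an auxiliary random parameter.

\begin{definition}
Let $(\Theta,P)$ be a standard Borel probability space. A \emph{$G$-cumulation} assigns to each $\nu\in\SM(X)$ a Borel function $(\theta,x)\mapsto C_{\nu,\theta}(x)\in\R$ with the following properties.
\begin{enumerate}
\item[(C1)] There is a Borel set $X_\nu$ of full $|\nu|$-measure on which every $C_{\nu,\theta}$ is injective.
\item[(C2)] If $\nu$ is rigid and $g\in G$, then $C_{g\nu,\theta}(gx)=C_{\nu,\theta}(x)$ for $P\otimes|\nu|$-a.e.\ $(\theta,x)$.
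\item[(C3)] If $\nu$ is rigid and $\|\nu_n-\nu\|\to0$, then $C_{\nu_n}\to C_\nu$ in $P\otimes|\nu|$-measure.
\end{enumerate}
\end{definition}

\subsection{Transform for signed measures}
Fix a $G$-cumulation. Since $\mu_0$ has no atoms, we may identify $(\Omega_0,\mu_0)$ with $(\Theta\times(0,1),P\otimes\lambda)$ modulo null sets \cite[Theorem 17.41]{Kechris}. Define $\T^G_{\mu_0}$ by \eqref{quad}, with
\begin{equation}\label{forward}
 f_\nu^\pm(\theta,t)=C_{\nu,\theta}^{-1}\Big(F^\dagger_{(C_{\nu,\theta})_\#p_\nu^\pm}(t)\Big).
\end{equation}
The inverse of $C_{\nu,\theta}$ is taken on $X_\nu$.

Call a map $f:\Omega_0\to X$ \emph{$\nu$-sorted} if, for a.e.\ $\theta$,
\[
 f(\theta,\cdot)_\#\lambda=f_\#\mu_0\qquad\text{and}\qquad C_{\nu,\theta}\circ f(\theta,\cdot)\ \text{ is non-decreasing a.e.}
\]
Consider quadruples $(f^+,r^+,f^-,r^-)$ in which each pair is either $(0,0)$ or consists of a measurable map $\Omega_0\to X$ and a positive number. Let $\mathcal I^G_{\mu_0}$ be the set of those for which $f^+_\#\mu_0\perp f^-_\#\mu_0$ when $r^+,r^->0$, and the maps $f^\pm$ are $\nu$-sorted for the signal $\nu$ given by \eqref{inverse}.

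\begin{theorem}\label{main}
For every Polish space $X$ and every group $G$ of Borel bijections of $X$, a $G$-cumulation exists. For any $G$-cumulation and any reference $\mu_0$ without atoms, the following hold.
\begin{enumerate}[(i)]
\item $\T^G_{\mu_0}:\SM(X)\to\mathcal I^G_{\mu_0}$ is a bijection, with inverse \eqref{inverse}.
\item At every rigid signal, $\T^G_{\mu_0}$ is continuous and has the composition property.
\end{enumerate}
Conversely, if any transport transform is continuous at $\nu$ and has the composition property at $\nu$, then $\nu$ is rigid.
\end{theorem}

In (ii), the signals that approach $\nu$ are arbitrary. They need not be rigid.

\begin{example}[The SCDT]
Let $X=\Omega_0=\RE$, let $G$ consist of the increasing bijections, and let $\Theta$ be a point. Identify $\Omega_0$ with $(0,1)$ through $F_{\mu_0}$. The function $C_\nu=F_{|\nu|}$ is strictly increasing on a set of full $|\nu|$-measure. It satisfies $C_{g\nu}\circ g=C_\nu$ and $|C_\nu-C_\eta|\le\|\nu-\eta\|$, so it is a $G$-cumulation. Formula \eqref{forward} is then the SCDT, and in the definition of the range ``sorted'' means non-decreasing. Thus (i) is the bijection theorem of \cite{SCDT}. Every signal is rigid by Theorem \ref{order}, so (ii) contains the composition property of \cite{SCDT}.
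\end{example}

\begin{example}[Registration is not enough]\label{hopf}
Let $G=S^1$ act on $\mathbb C$ by rotations. For $z=(z_1,z_2)\in S^3\subset\mathbb C^2$, let $\nu_z$ have density $\operatorname{Re}(\bar z_1x)$ on $\{|x|<1\}$, density $\operatorname{Re}(\bar z_2x)$ on $\{1<|x|<2\}$, and density zero elsewhere. Then $\zeta\nu_z=\nu_{\zeta z}$ for $\zeta\in G$, and each $\nu_z$ is rigid by Proposition \ref{affine}.

A continuous registration of these signals would be a continuous map $a:S^3\to S^1$ with $a(\zeta z)\zeta=a(z)$. It would send the contractible loop $\zeta\mapsto\zeta z$ to a loop of degree $-1$, which is impossible. Theorem \ref{main} nevertheless gives a continuous transform with the composition property at every $\nu_z$.
\end{example}

\section{Properties and Applications}\label{sec:props}

\subsection{Rigid signals}
We apply the criterion to four kinds of deformations. A linear order on $X$ is \emph{Borel} if it is a Borel subset of $X\times X$.

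\begin{theorem}[Ordered spaces]\label{order}
If $G$ preserves a Borel linear order on $X$, then every signal is rigid.
\end{theorem}

Increasing triangular maps preserve the lexicographic order. Radial distortions of the plane preserve the order by angle and then radius.

For periodic signals, let $X=\R/\mathbb Z$ and let $\nu\ne0$ have no atoms. The map $q(x)=|\nu|([0,x])/\|\nu\|\pmod 1$ pushes $\nu/\|\nu\|$ to a measure on $\R/\mathbb Z$ whose density takes the values $\pm1$. We call this density the \emph{sign pattern} of $\nu$.

\begin{proposition}[Periodic signals]\label{circle}
Let $G$ be the group of all orientation-preserving homeomorphisms of $\R/\mathbb Z$. A non-zero signal without atoms is rigid if and only if no non-trivial rotation preserves its sign pattern a.e.
\end{proposition}

Thus $\sin(2\pi x)\,dx$ is rigid, although neither of its Jordan parts is. In particular, $f^+_\nu$ must be allowed to depend on $\nu^-$, which it does not in the SCDT.

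\begin{proposition}[Affine maps]\label{affine}
Let $G$ be a closed group of invertible affine maps of $\R^d$. A signal not carried by a hyperplane is rigid if and only if the identity is the only element of $G$ that preserves it. All signals in $L^1(\R^d)$ are rigid if and only if $G$ is torsion-free.
\end{proposition}

\begin{proposition}[Incompressible deformations]\label{volume}
Suppose that $G$ preserves a $\sigma$-finite Borel measure $m$. Then the rigid signals form a dense $G_\delta$ subset of $L^1(m)$.
\end{proposition}

\subsection{Convexity}
Let $X=\R^d$. For $\K\subset G$, the class generated by a template $\nu$ is $\mathcal S_{\nu,\K}=\{g\nu:g\in\K\}$. The set $\K$ plays the role of $\mathbb H^{-1}$ in \cite{SCDT}. It need not be a group.

\begin{proposition}\label{convex}
Let $\nu$ be rigid. Then $\T^G_{\mu_0}(\mathcal S_{\nu,\K})$ is convex if and only if every convex combination of two elements of $\K$ agrees $|\nu|$-a.e.\ with an element of $\K$.
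\end{proposition}

\subsection{Metric}
For affine maps, total variation can be replaced by the Wasserstein distance $W_2$. Let $\mathcal S_2$ be the set of signals on $\R^d$ with finite second moments and with $\nu^+,\nu^-\neq0$. As in \cite{SCDT}, set
\[
 D_S(\nu,\eta)^2=\sum_\pm\Big(W_2(p^\pm_\nu,p^\pm_\eta)^2+\big(\|\nu^\pm\|-\|\eta^\pm\|\big)^2\Big).
\]
Transforms of these signals lie in the Hilbert space $\mathcal H=(L^2(\mu_0;\R^d)\times\R)^2$. Let $\mathcal A\subset\mathcal S_2$ consist of the signals preserved by no invertible affine map other than the identity.

\begin{theorem}\label{metric}
The set $\mathcal A$ is open and dense in $(\mathcal S_2,D_S)$. It carries a transport transform $\T$ that has the composition property for all invertible affine maps and is a homeomorphism onto its image in $\mathcal H$. Moreover, each point of $\mathcal A$ has a neighborhood $\mathcal V$ such that
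\[
 D_S(\nu,\eta)\le\|\T(\nu)-\T(\eta)\|_{\mathcal H}\le c_{\mathcal V,R}\,D_S(\nu,\eta)^{1/6}
\]
for all $\nu,\eta\in\mathcal V$ supported in $\{|x|\le R\}$.
\end{theorem}

Among signals of $\mathcal S_2$ not carried by a hyperplane, $\mathcal A$ cannot be enlarged. Indeed, $g\nu=\nu$ and the composition property force $g=\id$ $|\nu|$-a.e. The exponent $1/6$ is inherited from the estimate for LOT in \cite{DM}. The same proof applies to positive signals if the negative part is omitted.

\subsection{Applications}

\begin{corollary}[Linear separability]\label{separ}
Let $\nu,\eta$ be rigid signals on $\R^d$, and let $\K,\K'\subset G$ be convex sets with $\mathcal S_{\nu,\K}\cap\mathcal S_{\eta,\K'}=\emptyset$. Take from each class a non-empty finite set of signals with finite second moments. Then the images of these two sets under $\T^G_{\mu_0}$ are strictly separated by a hyperplane in $\mathcal H$.
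\end{corollary}

For example, let $\K$ consist of the maps $x\mapsto Ax+b$ with $A+A^{\mathsf T}$ positive definite. This convex set contains the anisotropic scalings along all axes, and the rotations through less than a right angle. A single transform makes $\mathcal S_{\nu,\K}$ convex for every integrable template without affine symmetry.

\section{Summary and Conclusions}\label{sec:summary}

The bijection of \cite{SCDT} extends to every Polish space and every deformation group, with the same inverse formula and the same hypothesis on the reference. Approximate symmetry of the signal is the only obstruction to continuity together with the composition property.

The extension has costs. The maps $f_\nu^\pm$ need not be optimal transport maps, and we do not claim an isometry with the Wasserstein metric. The description of the range involves the chosen cumulation. The general construction uses infinitely many convex minimizations and is not a numerical method. Efficient cumulations for particular groups remain to be found.

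\section{Proofs of results}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:transform}}
Fix a compatible metric $\varrho\le1$ on $X$ and a Borel injection $\xi:X\to[0,1]$. We will construct countably many invariant functions from which $\xi$ can be recovered at each rigid signal, and then merge them into one real function.

\begin{lemma}\label{defect}
The set of rigid signals is $G$-invariant. It is the zero set of an upper semicontinuous function $\delta:\SM(X)\to[0,\infty)$, and hence a $G_\delta$ set.
\end{lemma}

\begin{proof}
Let $\nu$ be rigid, $h\in G$ and $\|g_nh\nu-h\nu\|\to0$. Then $h^{-1}g_nh\to\id$ in $|\nu|$-measure. Lemma \ref{lusin}(i) gives $g_nh\to h$ in $|\nu|$-measure, that is, $g_n\to\id$ in $|h\nu|$-measure. So $h\nu$ is rigid.

Define
\[
 \omega_\nu(\eps)=\sup\Big\{\int\varrho(gx,x)\,d|\nu|:\ g\in G,\ \|g\nu-\nu\|<\eps\Big\},\qquad\delta(\nu)=\inf_{\eps>0}\omega_\nu(\eps).
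\]
Then $\delta(\nu)=0$ exactly when $\nu$ is rigid. If $\|\eta-\nu\|<\eps/4$, the triangle inequality gives $\delta(\eta)\le\omega_\eta(\eps/2)\le\omega_\nu(\eps)+\|\eta-\nu\|$. Hence $\delta$ is upper semicontinuous.
\end{proof}

A \emph{feature} is a family of Borel functions $u_\nu:X\to[0,1]$, indexed by all $\nu\in\SM(X)$, with two properties:
\begin{itemize}
\item invariance: $u_{g\nu}\circ g=u_\nu$ $|\nu|$-a.e., for all $\nu$ and $g$;
\item continuity: $\|\nu_n-\nu\|\to0$ implies $u_{\nu_n}\to u_\nu$ in $|\nu|$-measure.
\end{itemize}

To produce features, fix a template $\sigma\in\SM(X)$, a Borel function $\phi:X\to[0,1]$ and an integer $k\ge1$. For a finitely supported probability $\alpha$ on $G$, put
\[
 \phi_\alpha=\sum_g\alpha(g)\,\phi\circ g,\qquad
 J_\nu(\alpha)=\int\phi_\alpha^2\,d|\nu|+k\sum_g\alpha(g)\,\|g\nu-\sigma\|.
\]
The second term favors deformations that bring $\nu$ close to $\sigma$. The first term makes the resulting function unique, even when no best deformation exists.

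\begin{lemma}\label{soft}
Along every minimizing sequence for $J_\nu$, the functions $\phi_\alpha$ converge in $L^2(|\nu|)$ to the same limit $u_\nu=u_\nu^{\sigma,\phi,k}$. Any $[0,1]$-valued Borel versions of these limits form a feature.
\end{lemma}

\begin{proof}
Let $m_\nu=\inf J_\nu$. The second term of $J_\nu$ is affine in $\alpha$, so the parallelogram identity gives
\begin{align*}
 \|\phi_\alpha-\phi_\beta\|^2_{L^2(|\nu|)}
 &=2J_\nu(\alpha)+2J_\nu(\beta)-4J_\nu\big(\tfrac{\alpha+\beta}2\big)\\
 &\le2(J_\nu(\alpha)-m_\nu)+2(J_\nu(\beta)-m_\nu).
\end{align*}
This proves that the limit exists and is unique, and that
\begin{equation}\label{strong}
 \|\phi_\alpha-u_\nu\|^2_{L^2(|\nu|)}\le2(J_\nu(\alpha)-m_\nu)\quad\text{for all }\alpha.
\end{equation}

For $h\in G$, let $\alpha h$ be the image of $\alpha$ under $g\mapsto gh$. Then $\phi_{\alpha h}=\phi_\alpha\circ h$ and $J_{h\nu}(\alpha)=J_\nu(\alpha h)$. Hence $u_{h\nu}\circ h=u_\nu$ $|\nu|$-a.e.

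Finally, $|J_\nu(\alpha)-J_\eta(\alpha)|\le(1+k)\|\nu-\eta\|$ for every $\alpha$. Applying \eqref{strong} along a minimizing sequence for $J_\eta$ yields
\[
 \int|u_\eta-u_\nu|^2\,d(|\nu|\wedge|\eta|)\le4(1+k)\|\nu-\eta\|.
\]
The measure $|\nu|-|\nu|\wedge|\eta|$ has mass at most $\|\nu-\eta\|$, so continuity follows.
\end{proof}

Choose a countable algebra that generates the Borel sets of $X$. Let $(\phi_i)$ enumerate the simple functions over this algebra with values in $\mathbb Q\cap[0,1]$. For every finite Borel measure, they approximate all $[0,1]$-valued Borel functions in $L^1$. Since $G$ acts by isometries,
\[
 D(\nu,\eta)=\inf_{g\in G}\|g\nu-\eta\|
\]
is a pseudometric on $\SM(X)$. Its open sets are $G$-invariant and open in norm.

\begin{lemma}\label{recover}
Let $\nu$ be rigid and $\eps>0$. There is a $k$ such that, whenever $D(\nu,\sigma)<1/k$, some index $i$ satisfies
\[
 \int|u_\nu^{\sigma,\phi_i,k}-\xi|\,d|\nu|\le4\eps .
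\]
\end{lemma}

\begin{proof}
By rigidity and Lemma \ref{lusin}(i), there is an $a\in(0,\eps)$ such that
\[
 \gamma\in G,\ \|\gamma\nu-\nu\|<a\quad\Longrightarrow\quad\int|\xi\circ\gamma-\xi|\,d|\nu|<\eps .
\]
Choose $k$ with $\|\nu\|(\|\nu\|+3)\le ka\eps$. Given $\sigma$, choose $h\in G$ with $\|h\nu-\sigma\|<1/k$. By approximating $\xi\circ h^{-1}$ in $L^1(|h\nu|)$, choose $\phi=\phi_i$ with $\int|\phi\circ h-\xi|\,d|\nu|<\eps$.

Call $g\in G$ \emph{good} if $\|g\nu-h\nu\|<a$. In that case $\gamma=h^{-1}g$ satisfies $\|\gamma\nu-\nu\|<a$, and
\[
 \int|\phi\circ g-\xi|\,d|\nu|\le\int|\phi\circ h-\xi|\,d|\gamma\nu|+\int|\xi\circ\gamma-\xi|\,d|\nu|<3\eps .
\]
The point mass at $h$ shows that $\inf J_\nu\le\|\nu\|+1$. So a minimizing sequence eventually has $J_\nu(\alpha)\le\|\nu\|+2$, and then
\[
 \sum_g\alpha(g)\|g\nu-h\nu\|\le\frac{\|\nu\|+3}k .
\]
By Markov's inequality, the elements that are not good have $\alpha$-mass at most $(\|\nu\|+3)/(ka)$. Each of them satisfies $\int|\phi\circ g-\xi|\,d|\nu|\le\|\nu\|$. Therefore $\int|\phi_\alpha-\xi|\,d|\nu|\le4\eps$, and we pass to the limit.
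\end{proof}

The space $\SM(X)$ need not be separable, so countably many templates may not suffice. The next lemma gets around this.

\begin{lemma}\label{countable}
There is a sequence of features $v^1,v^2,\dots$ such that, for every rigid $\nu$, the map $x\mapsto(v^j_\nu(x))_{j\ge1}$ is injective on a Borel set of full $|\nu|$-measure.
\end{lemma}

\begin{proof}
By Stone's theorem, every open cover of a pseudometric space has an open refinement that is a countable union of pairwise disjoint families \cite[Chapter 4, Theorem 21]{Kelley}. For each $k$, apply this to the cover by open $D$-balls of radius $1/k$. We obtain families $\mathcal U_{k,l}$, $l\in\N$, of pairwise disjoint $D$-open sets, and for each $k$ these families together cover $\SM(X)$. Each $U\in\mathcal U_{k,l}$ lies in a ball of radius $1/k$, whose center we call $\sigma_U$. Define
\[
 v^{k,l,i}_\nu=\min\{1,D(\nu,U^c)\}\;u_\nu^{\sigma_U,\phi_i,k}\qquad\text{if }\nu\in U\in\mathcal U_{k,l},
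\]
and $v_\nu^{k,l,i}=0$ if $\nu$ belongs to no member of $\mathcal U_{k,l}$.

This family is invariant, and it is continuous on each $U$ by Lemma \ref{soft}. If $\nu$ belongs to no member, then $0\le v^{k,l,i}_\eta\le\|\eta-\nu\|$ for all $\eta$, which gives continuity at $\nu$. Enumerate these countably many features as $(v^j)_{j\ge1}$.

Let $\nu$ be rigid. For each $k$, it lies in a member $U$ of some $\mathcal U_{k,l}$, and $D(\nu,U^c)>0$. By Lemma \ref{recover}, $\xi$ is therefore an $L^1(|\nu|)$-limit of scalar multiples of the functions $v^j_\nu$. A subsequence converges to $\xi$ pointwise on a Borel set of full measure. Two points of this set at which all $v^j_\nu$ agree have the same value of $\xi$, so they coincide.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}}

\begin{proof}[Existence of a cumulation]
Add to the features of Lemma \ref{countable} the function $v^0_\nu=\min\{1,\delta(\nu)\}\,\xi$. It is injective when $\nu$ is not rigid. When $\nu$ is rigid, Lemma \ref{defect} shows that $v^0_{g\nu}=0$ for all $g$, and that $v^0_{\nu_n}\to0$ uniformly if $\|\nu_n-\nu\|\to0$.

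Let $\Theta=[0,1)^{\{0,1,2,\dots\}}$, with product Lebesgue measure $P$. Let $b_m(s)=\lfloor2^ms\rfloor\bmod2$ be the $m$th binary digit of $s\in[0,1)$. Let $\pi$ be a bijection from the pairs $(j,m)$ with $j\ge0$, $m\ge1$ onto the positive integers. The map
\[
 \iota:\Theta\to[0,1],\qquad\iota(y)=\sum_{j,m}3^{-\pi(j,m)}\,b_m(y_j),
\]
is Borel and injective. It is continuous at every $y$ that has no dyadic rational coordinate. Set
\[
 C_{\nu,\theta}(x)=\iota\Big(\big(\tfrac12(v^j_\nu(x)+\theta_j)\big)_{j\ge0}\Big).
\]
Properties (C1) and (C2) follow from the corresponding properties of the $v^j$.

For (C3), let $\nu$ be rigid and $\|\nu_n-\nu\|\to0$. Every subsequence has a further subsequence along which $v^j_{\nu_n}(x)\to v^j_\nu(x)$ for all $j$ and $|\nu|$-a.e.\ $x$. For each $x$ and $P$-a.e.\ $\theta$, none of the numbers $\frac12(v^j_\nu(x)+\theta_j)$ is a dyadic rational. Hence $C_{\nu_n}\to C_\nu$ $P\otimes|\nu|$-a.e.\ along this subsequence, which proves (C3).
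\end{proof}

\begin{proof}[Proof of (i)]
Now let $C$ be any $G$-cumulation. The map $(\theta,x)\mapsto(\theta,C_{\nu,\theta}(x))$ is a Borel injection on $\Theta\times X_\nu$. By the Lusin--Souslin theorem its image and its inverse are Borel \cite[Theorem 15.1]{Kechris}. The quantile function in \eqref{forward} is jointly Borel in $(\theta,t)$. For each $\theta$ it has law $(C_{\nu,\theta})_\#p^\pm_\nu$, so it lies in $C_{\nu,\theta}(X_\nu)$ for a.e.\ $t$. Thus $f_\nu^\pm$ is well defined and measurable, each slice $f^\pm_\nu(\theta,\cdot)$ has law $p_\nu^\pm$, and $f_\nu^\pm$ is $\nu$-sorted. It follows that $\T^G_{\mu_0}(\nu)\in\mathcal I^G_{\mu_0}$ and that \eqref{inverse} recovers $\nu$.

Conversely, take a quadruple in $\mathcal I^G_{\mu_0}$ and define $\nu$ by \eqref{inverse}. By mutual singularity, $\nu^\pm=r^\pm f^\pm_\#\mu_0$. For a.e.\ $\theta$, the function $C_{\nu,\theta}\circ f^\pm(\theta,\cdot)$ is non-decreasing a.e.\ and has law $(C_{\nu,\theta})_\#p_\nu^\pm$. It is therefore the quantile function of this law. Since $f^\pm$ takes values in $X_\nu$ a.e., we get $f^\pm=f^\pm_\nu$.
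\end{proof}

\begin{proof}[Proof of (ii)]
Let $\nu$ be rigid. By (C2), the map $g\circ f^\pm_\nu$ is $g\nu$-sorted, and it has law $p^\pm_{g\nu}$. The uniqueness just proved gives $g\circ f^\pm_\nu=f^\pm_{g\nu}$.

Let $\|\nu_n-\nu\|\to0$ and fix a sign with $\nu^\pm\ne0$. Write $p_n,p$ for the normalized parts of that sign, so that $\|p_n-p\|\to0$. It suffices to find, in any subsequence, a further subsequence along which the transforms converge to that of $\nu$. By (C3) we may thus assume that $C_{\nu_n,\theta}\to C_{\nu,\theta}$ in $|\nu|$-measure for a.e.\ $\theta$.

Fix such a $\theta$. Denote these functions by $C_n,C$, and the slices of the transforms by $f_n,f$. For every $\eps>0$,
\begin{equation}\label{close}
 p_n\{|C_n-C|>\eps\}\le p\{|C_n-C|>\eps\}+\|p_n-p\|\to0 .
\end{equation}
Hence $(C_n)_\#p_n\to C_\#p$ weakly, and the quantile functions converge a.e. In other words, $C_n\circ f_n\to C\circ f$ a.e. Since $f_n$ has law $p_n$, \eqref{close} also shows that $C_n\circ f_n-C\circ f_n\to0$ in $\lambda$-measure. So $C\circ f_n\to C\circ f$ in $\lambda$-measure. By (C1) and Lemma \ref{lusin}(ii), $f_n\to f$ in $\lambda$-measure. Dominated convergence in $\theta$ completes the proof.
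\end{proof}

\begin{proof}[Proof of the converse]
Suppose that $\|g_n\nu-\nu\|\to0$. The two properties give $g_n\circ f^\pm_\nu=f^\pm_{g_n\nu}\to f^\pm_\nu$ in $\mu_0$-measure. Since $f_\nu^\pm$ has law $p^\pm_\nu$, this says that $g_n\to\id$ in $\nu^\pm$-measure, and hence in $|\nu|$-measure.
\end{proof}

\subsection{Proofs for Section \ref{sec:props}}

\begin{proof}[Proof of Theorem \ref{order}]
Since $\|g|\nu|-|\nu|\|\le\|g\nu-\nu\|$, we may assume that $\nu$ is a probability. Let $\|g_n\nu-\nu\|\to0$. Call a Borel map $\phi$ from $X$ to a Polish space \emph{asymptotically fixed} if $\phi\circ g_n\to\phi$ in $\nu$-measure. This property is unaffected by changing $\phi$ on a $\nu$-null set. By Lemma \ref{lusin}(i), a Borel function of countably many such maps is again asymptotically fixed.

Let $\Gamma$ be the countable group generated by the $g_n$. Let $\rho=\sum_{\gamma\in\Gamma}c_\gamma\,\gamma\nu$ be a probability with all $c_\gamma>0$. Then $\nu\ll\rho$, and every $\gamma\rho$ is equivalent to $\rho$. Let $\mathcal F$ consist of the Borel sets $A$ such that $1_A\circ\gamma$ is asymptotically fixed for every $\gamma\in\Gamma$. This is a $\Gamma$-invariant $\sigma$-algebra. Choose countably many sets $A_i\in\mathcal F$ that generate it modulo $\rho$, and put $\kappa=(1_{A_i})_i$. The map $\kappa$ is asymptotically fixed. By Lemma \ref{lusin}(ii), it is enough to show that $\kappa$ is injective on a set of full $\rho$-measure.

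For a probability $\eta\ll\rho$, let $\eta^c$ be its conditional law given $\kappa=c$, and set
\[
 H_\eta(x)=\eta^{\kappa(x)}\{y:y\le x\}.
\]
Each $\gamma\in\Gamma$ preserves $\mathcal F$ and the order, so
\begin{equation}\label{Hequi}
 H_{\gamma\eta}\circ\gamma=H_\eta\quad\eta\text{-a.e.}
\end{equation}
By the triangle inequality for the joint laws of $(\kappa(x),x)$,
\[
 \int\|\eta^c-\nu^c\|\,d\kappa_\#\eta(c)\le\|\eta-\nu\|+\|\kappa_\#\eta-\kappa_\#\nu\|\le2\|\eta-\nu\|.
\]
Taking $\eta=g_n\nu$ here and using \eqref{Hequi} for $\nu$, we obtain
\[
 \int|H_\nu\circ g_n-H_\nu|\,d\nu=\int|H_\nu-H_{g_n\nu}|\,d(g_n\nu)\le2\|g_n\nu-\nu\|.
\]
Thus $H_\nu$ is asymptotically fixed.

We claim that every $H_\eta$ agrees $\nu$-a.e.\ with a Borel function of $(\kappa,H_\nu)$. On a fiber $\{\kappa=c\}$, both $H_\eta$ and $H_\nu$ are non-decreasing. The level sets of $H_\nu$ in the fiber are disjoint order intervals, so the real function $H_\eta$ is non-constant on at most countably many of them. By Lemma \ref{level}, the restriction of $\nu^c$ to each of these is zero or concentrated at one point. Therefore $H_\eta$ is a.s.\ constant under almost every conditional law of $\nu$ given $(\kappa,H_\nu)$. This proves the claim, and so every $H_\eta$ is asymptotically fixed.

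By \eqref{Hequi}, $H_\rho\circ\gamma=H_{\gamma^{-1}\rho}$ a.e., so $H_\rho\circ\gamma$ is asymptotically fixed for every $\gamma\in\Gamma$. Hence $H_\rho$ is $\mathcal F$-measurable, and it is $\rho$-a.e.\ a function of $\kappa$. Almost every $\rho^c$ is then carried by one level set of its own distribution function. By Lemma \ref{level} it is a point mass. So $\kappa$ is injective on the set $\{x:\rho^{\kappa(x)}(\{x\})=1\}$, which has full $\rho$-measure.
\end{proof}

\begin{proof}[Proof of Proposition \ref{circle}]
The map $q$ is continuous. Remove the countably many non-degenerate closed arcs that are fibers of $q$. The remaining set $X_0$ has full $|\nu|$-measure, $q$ is injective on it, and $q(X_0)$ has countable complement.

Suppose that no non-trivial rotation preserves $q_\#\nu$, and let $\|g_n\nu-\nu\|\to0$. Since $g_n$ maps oriented arcs to oriented arcs, $q(g_nx)-q(g_n0)-q(x)\to0$ uniformly in $x$. Along a subsequence with $q(g_n0)\to c$, the measures $(q\circ g_n)_\#\nu$ converge weakly to $(q+c)_\#\nu$. They also converge in norm to $q_\#\nu$, so $c=0$. Hence $q\circ g_n\to q$, and $g_n\to\id$ in $|\nu|$-measure by Lemma \ref{lusin}(ii).

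Suppose instead that rotation by $c\ne0$ preserves $q_\#\nu$. The map $\gamma=q^{-1}\circ(q+c)$ is defined on a subset of $X_0$ of full measure. There it is injective and has no fixed point, and it preserves $\nu$ and the cyclic order. By Lusin's theorem, its domain contains infinite compact sets $K_n$ on which it is continuous, with $|\nu|(K_n^c)\to0$. The complementary arcs of $K_n$ correspond to those of $\gamma(K_n)$. Extending $\gamma|_{K_n}$ linearly across them gives a bijection $g_n$ of the circle that preserves the cyclic order, so $g_n\in G$. Now $\|g_n\nu-\nu\|\le2|\nu|(K_n^c)\to0$, while $g_n\to\gamma$ in $|\nu|$-measure. So $\nu$ is not rigid.
\end{proof}

\begin{proof}[Proof of Proposition \ref{affine}]
We use the convergence of types theorem \cite{Billingsley}: if a probability $p$ is not carried by a hyperplane, and $g_n$ are invertible affine maps with $g_np\to p$ weakly, then $(g_n)$ is relatively compact in the affine group.

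Let $\nu$ not be carried by a hyperplane, and let $\|g_n\nu-\nu\|\to0$. The theorem applies to $p=|\nu|/\|\nu\|$. Every limit point of $(g_n)$ lies in $G$ and preserves $\nu$. So a trivial stabilizer implies $g_n\to\id$. Conversely, an affine map that equals the identity $|\nu|$-a.e.\ is the identity, so rigidity implies a trivial stabilizer.

The same theorem shows that the stabilizer of a non-zero signal in $L^1$ is a compact Lie group. If it is non-trivial, it has a non-trivial element of finite order. Conversely, if $G$ has such an element, averaging a probability density over its powers gives a signal that is not rigid.
\end{proof}

\begin{proof}[Proof of Proposition \ref{volume}]
If $\nu=\psi m$, then $\|g\nu-\nu\|=\|\psi\circ g-\psi\|_{L^1(m)}$. By Lemma \ref{lusin}(ii), $\nu$ is therefore rigid whenever $\psi$ is injective on $\{\psi\ne0\}$. Such densities are dense: if $\psi_0$ is an integrable simple function, then $\psi_0+\eps\xi1_{\{\psi_0\neq0\}}$ is one for all small $\eps>0$. The $G_\delta$ property follows from Lemma \ref{defect}.
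\end{proof}

\begin{proof}[Proof of Proposition \ref{convex} and Corollary \ref{separ}]
The masses of the Jordan parts are constant on a class. Let $g,h,\gamma\in\K$ and $s\in[0,1]$. By Theorem \ref{main}(ii), the identity
\[
 (1-s)\T^G_{\mu_0}(g\nu)+s\T^G_{\mu_0}(h\nu)=\T^G_{\mu_0}(\gamma\nu)
\]
means that $((1-s)g+sh)\circ f^\pm_\nu=\gamma\circ f^\pm_\nu$. This holds exactly when $(1-s)g+sh=\gamma$ $|\nu|$-a.e., which proves the proposition.

In the corollary, the transformed classes are convex, and they are disjoint because the transform is injective. The convex hulls of the two transformed finite sets are thus disjoint compact convex subsets of $\mathcal H$. The Hahn--Banach theorem separates them strictly, as in \cite{SCDT}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{metric}]
Let $B(p)$ be the Brenier map from Lebesgue measure on $[0,1]^d$ to $p$. The map $B$ is continuous from $W_2$ to $L^2$ \cite{Brenier}. For probabilities supported in a fixed ball it satisfies $\|B(p)-B(p')\|_{L^2}\le c\,W_2(p,p')^{1/6}$ \cite{DM}. We construct registrations locally and assign each one a part of the reference.

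\emph{Local registrations.} Let $\mathcal S'\subset\mathcal S_2$ be the open invariant set on which $\frac12(p^+_\nu+p^-_\nu)$ has invertible covariance $\Sigma_\nu$. It contains $\mathcal A$, since a signal carried by a hyperplane is preserved by a reflection. Let $m_\nu$ be the mean of this probability, and put $w_\nu(x)=\Sigma_\nu^{-1/2}(x-m_\nu)$. The map $\nu\mapsto w_\nu$ is locally Lipschitz on $\mathcal S'$. For an invertible affine $g$, the map $O=w_{g\nu}\circ g\circ w_\nu^{-1}$ relates two centered measures with identity covariance, so it is orthogonal.

Let $\Phi_N(\nu)$ be the pair of linear functionals
\[
 Q\mapsto\int Q(x)e^{-|x|^2}\,d(w_\nu p^\pm_\nu)(x)
\]
on the polynomials of degree at most $N$. Then $\Phi_N$ is locally Lipschitz, takes values in a finite-dimensional representation of $O(d)$, and satisfies $\Phi_N(g\nu)=O\Phi_N(\nu)$. Give this representation an invariant inner product.

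Fix $\nu_0\in\mathcal A$. The vectors $\Phi_N(\nu_0)$, $N\ge1$, together determine $w_{\nu_0}p^\pm_{\nu_0}$, so their stabilizers in $O(d)$ decrease to the trivial group. A decreasing sequence of compact Lie groups is eventually constant. Hence $z_0=\Phi_N(\nu_0)$ has trivial stabilizer for some $N$.

The orbit of $z_0$ is then a compact submanifold diffeomorphic to $O(d)$. On a small tubular neighborhood $W$, write the nearest point of the orbit to $z$ as $M(z)z_0$. The map $M:W\to O(d)$ is smooth, and $M(Oz)=OM(z)$. On the invariant open set $U=\Phi_N^{-1}(W)$, the affine map $a_\nu=M(\Phi_N(\nu))^{-1}\circ w_\nu$ is locally Lipschitz in $\nu$ and satisfies
\begin{equation}\label{frame}
 a_{g\nu}\circ g=a_\nu .
\end{equation}
In particular $U\subset\mathcal A$, so $\mathcal A$ is open. It is dense because it contains every finitely supported signal in $\mathcal S_2$ with distinct weights and affinely spanning support.

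\emph{Assembly.} A Lipschitz cutoff of the distance from $\Phi_N(\nu)$ to the orbit gives an invariant, locally Lipschitz function $\chi:\mathcal S'\to[0,1]$ that is supported in $U$ and equals $1$ near $\nu_0$. Since $\mathcal A$ is separable, there are countably many triples $(U_j,a^j,\chi_j)$ such that the interiors of the sets $\{\chi_j=1\}$ cover $\mathcal A$. Set
\[
 \tau_0=0,\qquad\tau_j=1-\prod_{i\le j}(1-\chi_i),\qquad I_j(\nu)=[\tau_{j-1}(\nu),\tau_j(\nu)).
\]
For $\nu\in\mathcal A$ these intervals partition $[0,1)$, and $I_j(\nu)$ is empty when $\chi_j(\nu)=0$. Identify $\mu_0$ with Lebesgue measure on $[0,1)\times[0,1]^d$, and define
\[
 f^\pm_\nu(s,y)=f^{\pm,j}_\nu(y)\ \text{ for }s\in I_j(\nu),\qquad f^{\pm,j}_\nu=(a^j_\nu)^{-1}\circ B(a^j_\nu p^\pm_\nu).
\]
Each $f^{\pm,j}_\nu$ has law $p_\nu^\pm$, so this is a transport transform. The composition property follows from \eqref{frame} and the invariance of the intervals.

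\emph{Estimates.} Each point of $\mathcal A$ has a bounded neighborhood $\mathcal V$ on which only finitely many indices occur, with $\mathcal V\subset U_j$ for each of them. Shrink $\mathcal V$ so that, for these indices, $\tau_{j-1},\tau_j,a^j$ and $(a^j)^{-1}$ are bounded and Lipschitz on it. For $\nu,\eta\in\mathcal V$,
\[
 \|f^\pm_\nu-f^\pm_\eta\|_{L^2}\le\sum_j\Big(\|f^{\pm,j}_\nu-f^{\pm,j}_\eta\|_{L^2}+\lambda\big(I_j(\nu)\triangle I_j(\eta)\big)^{1/2}\|f^{\pm,j}_\eta\|_{L^2}\Big).
\]
The second terms are $O(D_S(\nu,\eta)^{1/2})$. Also $W_2(a^j_\nu p^\pm_\nu,a^j_\eta p^\pm_\eta)=O(D_S(\nu,\eta))$, and the maps $a^j_\nu$ send $\{|x|\le R\}$ into a fixed ball. The two properties of $B$ now give continuity and the upper bound.

The lower bound holds on all of $\mathcal A$, because $(f^\pm_\nu,f^\pm_\eta)_\#\mu_0$ couples $p^\pm_\nu$ and $p^\pm_\eta$. It also shows that the inverse is continuous.
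\end{proof}

\section{Appendix}

\subsection{Convergence in measure}

\begin{lemma}\label{lusin}
Let $m$ be a finite measure, and let $f_n,f$ be measurable maps into a Polish space $Y$ with $\|(f_n)_\#m-f_\#m\|\to0$. Let $\phi$ be a Borel map from $Y$ to a Polish space.
\begin{enumerate}[(i)]
\item If $f_n\to f$ in measure, then $\phi\circ f_n\to\phi\circ f$ in measure.
\item The converse holds if $\phi$ is injective on a Borel set $Y_0$ of full $f_\#m$-measure.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lusin's theorem, $\phi$ is uniformly continuous on a compact set $K$ with $f_\#m(K^c)<\eps$. For large $n$, both $f_n$ and $f$ lie in $K$ outside a set of measure $3\eps$. Since $\eps$ is arbitrary, the claim follows.

(ii) By the Lusin--Souslin theorem there is a Borel map $\psi$ with $\psi\circ\phi=\id$ on $Y_0$. Apply (i) to the maps $\phi\circ f_n$ and to $\psi$, and note that $m\{f_n\notin Y_0\}\to0$.
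\end{proof}

\subsection{Distribution functions on ordered spaces}

\begin{lemma}\label{level}
Let $m$ be a probability on a Polish space with a Borel linear order, and let $I$ be a level set of $x\mapsto m\{y:y\le x\}$. Then $m|_I$ is zero or concentrated at one point.
\end{lemma}

\begin{proof}
If $x<z$ are in $I$, then $m\{y:x<y\le z\}=0$. By Fubini's theorem, $E=\{(x,y,z)\in I^3:x<y\le z\}$ is $m^{\otimes3}$-null. If $m|_I$ had a non-zero part without atoms, the triples of distinct points of $I$ would have positive measure, and by symmetry so would $E$. If it had two atoms $a<b$, then $(a,b,b)\in E$ would have positive measure.
\end{proof}

\end{document}
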